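# Self-Chosen Degree Correlations in Interdependent Security: When Are They the Worst Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** La found that, near a neutral dependence graph, assortativity raises the average risk exposure (ARE) if security measures are ineffective and lowers it if they are effective. We ask which degree correlations arise when the agents choose them. We consider $n$ agents with fixed, bounded degrees and interior investments, who exchange neighbors myopically and may compensate one another. Effectiveness is measured by an elasticity $\chi$, which lies in $(0,1)$ or in $(1,2)$.

We prove that profitable exchanges always end in a stable graph. For constant $\chi$, the following holds up to $O(1/n)$. If $\chi<1$, every stable graph *maximizes* the ARE among all graphs with the same degrees. If $\chi>1$ and direct attacks make up at most a fraction $1-1/\chi$ of an agent's risk, every stable graph is at least as exposed as a neutral network. Below a smaller, explicit fraction, and under a divisibility condition, the stable graph that is cheapest for the agents again maximizes the ARE. For $\chi>1$, forbidding payments instead yields graphs that *minimize* the ARE, up to a factor that tends to one as this fraction vanishes.

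## I. Introduction

In interdependent security (IDS) [1], the risk to an agent depends on the investments of its neighbors in a dependence graph. La [2] asked whether degree correlations in this graph are good or bad for security. His local analysis indicates that assortativity is harmful when security measures are ineffective, and that disassortativity is harmful when they are effective.

That analysis takes the correlations as given. However, an agent that cannot change how many partners it needs can often change who they are.

⋄ **Choice of suppliers:** A firm must open its systems to a fixed number of suppliers, and it prefers those that are rarely compromised. A well-protected firm loses little from a careless supplier, and may accept one in return for a discount. Such deals preserve all degrees but alter the degree correlations.

Do agents who rewire in this way move toward the good correlations or the bad ones? We find that the threshold that decides which correlations are harmful also decides which ones the agents choose. Under the conditions below, they choose the harmful ones on both sides of it.

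### A. Summary and main contributions

Throughout, degrees are bounded, investments are interior, and $\chi$ stays in $(0,1)$ or in $(1,2)$.

**S1.** Every sequence of profitable exchanges terminates (Theorem 1). With ineffective measures, all but $O(1)$ edges then join agents of equal degree. With effective measures, agents at high risk are matched with agents at low risk (Theorem 2).

**S2.** For constant $\chi>1$ and a small share of direct attacks, we prove a sharp upper bound on the ARE in terms of the joint degree distribution. A maximally disassortative union of complete bipartite graphs, when it exists, is therefore the least secure graph with its degrees (Theorem 3).

**S3.** For constant $\chi$, self-chosen graphs attain the largest possible ARE up to $O(1/n)$ (Theorem 4). If $\chi<1$, this holds for all stable graphs. If $\chi>1$ and the share of direct attacks is small, it holds for the cheapest stable graph (given divisibility), and for all stable graphs when the degrees are well spaced. Examples show that restrictions of both kinds are needed.

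Section II reviews earlier work. Sections III–V set up the model and tools. The results are stated in Section VI, proved in Section VII and illustrated in Section VIII. Section IX concludes.

## II. Related Literature

The closest study is [2], from which we take the attack model, the cost function, the ARE and the power-law case study. It represents correlations by an exogenous mixing vector near the neutral one. Its companion [3] studies corrective penalties on neutral graphs. In neither paper do agents choose their neighbors.

Blume et al. [4] and Goyal et al. [5] study network formation under contagion, with agents choosing how many links to form. Sadler and Golub [6] treat the joint choice of links and actions under order conditions, and obtain nested split graphs or ordered overlapping cliques. Our result without payments resembles their second case. These works do not fix the degrees, so they do not isolate the effect of degree correlations.

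The idea that payments can reverse the direction of sorting is due to Becker [7]. His types are exogenous, whereas ours are equilibrium risks that change after every exchange. Our termination proof combines a potential of the kind used by Bramoullé, Kranton and D'Amours [8] with the edge-switching argument known for Perron vectors [9].

Van der Hoorn et al. [10] describe the maximally disassortative joint degree distribution. For agents with a fixed, common infection probability, the analogue of Theorem 3(a) follows from the bound on walks by degree powers [11]. Theorem 3(c) has the same form as the bound of Sah et al. [12] on independent sets, where complete bipartite graphs are also extremal edge by edge. The quantity and the proof are different.

We know of no earlier result identifying self-chosen graphs with the least secure graphs of a given degree sequence.

## III. Model

There are $n$ agents with fixed degrees $d_i\in\{d_{\min},\dots,d_{\max}\}$, where $1\le d_{\min}<d_{\max}$. Let $\mathcal G$ be the set of simple graphs with these degrees, assumed nonempty.

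### A. Security game

• **Costs –** An agent that invests $I\in[I_{\min},I_{\max}]$ is infected by each attack with probability $p(I)$ and loses $L$ per infection. The function $p$ is continuous, decreasing and strictly convex. An agent that expects $r$ attacks has cost
$$V(r)=\min_I\,\big(rLp(I)+I\big).$$
Let $p^\star(r)$ be its infection probability at the optimum. By the envelope theorem, $V'=Lp^\star$.

• **Attacks –** Each agent expects $\tau\ge0$ direct attacks. Each infection causes an indirect attack on each neighbor with probability $\beta$. Thus an agent that receives $s$ indirect attacks sends
$$\Gamma(s)=\beta(\tau+s)\,p^\star(\tau+s)$$
attacks to each neighbor. We call this its *output*. As in [2], agents take their risks as given. An *equilibrium* on $G$ is a vector of outputs satisfying
$$x_i=\Gamma(s_i),\qquad s_i=\sum_{j\sim i}x_j. \tag{1}$$
This count of attacks on the actual graph replaces the mixing vector and the approximation of the ARE used in [2].

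**Assumption 1.** There is an interval $J=[x_-,x_+]\subset(0,\infty)$ such that $\Gamma$ maps $S=[d_{\min}x_-,\,d_{\max}x_+]$ onto $J$. On $\tau+S$, the function $p^\star$ is continuously differentiable, and $\chi(r)=-r\dot p^\star(r)/p^\star(r)$ either stays in $(0,1)$ (*ineffective measures*) or stays in $(1,2)$ (*effective measures*).

This assumption is in force throughout, and we consider equilibria in $J^n$. It keeps investments interior on every graph, and it makes $V$ strictly increasing and strictly concave on $\tau+S$. Theorems 3 and 4 also use the power law from the case study in [2].

**Assumption 2.** On $\tau+S$, $p^\star(r)=\nu r^{-\chi}$ for constants $\nu$ and $\chi$.

We write $\kappa=\beta\nu$ and, when $\chi>1$, $t=\chi-1$. The share of direct attacks in any agent's risk is at most
$$\eta=\frac{\tau}{\tau+d_{\min}x_-}.$$
Interiority is a real restriction. For instance, if $\chi>1$ and $\tau=0$, then $p^\star\le1$ requires $d_{\max}^{\,t}\le\beta^{1-t}d_{\min}$.

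### B. Exchange of neighbors

Two directed edges $(i,j)$ and $(k,l)$ are *separated* if their four endpoints are distinct and span no other edge. A *swap* replaces such edges by $il$ and $kj$.

Agents are myopic. Each takes the outputs of the others as given and expects to adjust its own investment. The anticipated numbers of indirect attacks are
$$s_i'=s_i+(x_l-x_j),\qquad s_k'=s_k-(x_l-x_j),$$
$$s_j'=s_j+(x_k-x_i),\qquad s_l'=s_l-(x_k-x_i).$$
The *gain* of agent $h$ is $V(\tau+s_h)-V(\tau+s_h')$.

**Definition 1.** A swap is *profitable* if the four gains have a positive sum, so that side payments can make all four agents better off. A graph is *stable* if it has no profitable swap. It is *stable without payments* if no swap gives positive gains to both ends of one of the new edges.

## IV. Average Risk Exposure and Benchmarks for Network Mixing

Let $\mathbb E$ denote the average over the $M=\sum_i d_i$ directed edges $(i,j)$. The *type* of $(i,j)$ is $(d_i,d_j)$. Let $\pi$ be the distribution of types and $w$ its marginal. The marginal is the same for all graphs in $\mathcal G$.

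The risk exposure of agent $i$ is $e_i=s_i/d_i$. The ARE is the number of indirect attacks per directed edge:
$$Z(G)=\mathbb E[e_i]=\mathbb E[x_i].$$
Since $e_i$ is the average output of the neighbors of $i$, any numbers $\lambda_1,\dots,\lambda_n$ satisfy
$$\mathbb E[\lambda_i(e_i-x_j)]=\mathbb E[\lambda_j(e_j-x_i)]=0. \tag{2}$$

For real $a,b\in[d_{\min},d_{\max}]$, define $X_{ab},X_{ba}\in J$ by
$$X_{ab}=\Gamma(aX_{ba}),\qquad X_{ba}=\Gamma(bX_{ab}).$$
If the neighbors of each agent share a common degree, then $x_i=X_{d_id_j}$ on every edge. We use three benchmarks.

• **Assortative –** Let $Z^+=\sum_d w_dX_{dd}$. This is the ARE of any graph $G^+\in\mathcal G$ whose edges all join equal degrees.

• **Neutral –** Let $Z^0\in J$ solve $Z^0=\sum_d w_d\Gamma(dZ^0)$. This is the population value when all agents have the same exposure, which is the neutral case of [2].

• **Disassortative –** Let $q$ be the quantile function of $w$, and let $\pi^-$ be the law of $(q(u),q(1-u))$ for $u$ uniform on $(0,1)$. Put $Z^-=\sum\pi^-_{ab}X_{ab}$. This is the ARE of any graph $G^-\in\mathcal G$ with $\pi=\pi^-$ in which the neighbors of each agent share a common degree.

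The graphs $G^\pm$ exist under a divisibility condition. If the degree sequence is replicated $2(d_{\max}!)^2$ times, the required number of edges of each type $(a,b)$ is a multiple of $2ab$, and disjoint copies of $K_{a,b}$ suffice.

## V. Preliminaries

The function $\Gamma$ is strictly increasing for ineffective measures and strictly decreasing for effective ones. Let $\psi:J\to S$ be its inverse. For $y\in\log J$ and $s=\psi(\exp y)$, put
$$\theta(y)=\frac{s\,\Gamma'(s)}{\Gamma(s)}=\big(1-\chi(\tau+s)\big)\frac{s}{\tau+s}.$$
By compactness, $\max|\theta|<1$. Hence the map in (1) is a contraction of $J^n$ in the metric $\max_i|\log(x_i/x_i')|$, and the equilibrium exists and is unique. The same argument shows that $X_{ab}$ and $Z^0$ are well defined.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend on $p,L,\tau,\beta,J,d_{\min},d_{\max}$, but not on $n$, $w$ or $G$.

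**Lemma 1.** Let $s,s'\in S$, $x=\Gamma(s)$ and $x'=\Gamma(s')$. Put $U=\log\frac{s}{ax'}$ and $W=\log\frac{s'}{bx}$. Then
$$\log\frac{X_{ab}}{x}=-\frac{\theta_1(U+\theta_2W)}{1-\theta_1\theta_2}.$$
Here $\theta_1$ is a value of $\theta$ between $\log x$ and $\log X_{ab}$, and $\theta_2$ is a value of $\theta$ between $\log x'$ and $\log X_{ba}$.

*Proof:* Let $\xi=\log(X_{ab}/x)$ and $\xi'=\log(X_{ba}/x')$. The mean value theorem gives $\xi=\theta_1(\xi'-U)$ and $\xi'=\theta_2(\xi-W)$. Solve for $\xi$. ∎

Taking $x=X_{a'b'}$ and $x'=X_{b'a'}$ gives
$$\log\frac{X_{ab}}{X_{a'b'}}=-\frac{\theta_1\big(\log(a'/a)+\theta_2\log(b'/b)\big)}{1-\theta_1\theta_2}. \tag{3}$$
So for ineffective measures, $X_{dd}$ strictly increases with $d$. For effective measures, $X_{ab}$ strictly decreases with $a$ and strictly increases with $b$.

**Lemma 2.** In a swap, the joint gain of $i$ and $k$ has the sign of $|s_i'-s_k'|-|s_i-s_k|$, and likewise for $j$ and $l$. The swap is profitable if $s_i\le s_k$ and $x_j\ge x_l$, with at least one inequality strict.

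*Proof:* The first claim holds because $s_i+s_k$ is preserved and $V$ is strictly concave. Under the stated inequalities, $s_i$ and $s_k$ move apart, strictly so if $x_j>x_l$.

If $\Gamma$ is increasing, then $s_j\ge s_l$ and $x_k\ge x_i$. If it is decreasing, both inequalities are reversed. In either case $s_j$ and $s_l$ also move apart, strictly so if $s_i<s_k$. ∎

Finally, we recall the Hoeffding–Fréchet comparison of couplings. For integers $a,b$, let
$$H(a,b)=\min\{\pi(d_i>a,\,d_j>b),\ \pi(d_i\le a,\,d_j\le b)\}.$$
The difference of these two probabilities depends only on $w$, and one of them vanishes under $\pi^-$. Therefore $H(a,b)=(\pi-\pi^-)(d_i>a,\,d_j>b)$. Summation by parts gives, for any $f$,
$$\sum_{a,b}(\pi_{ab}-\pi^-_{ab})f_{ab}=\sum_{a,b<d_{\max}}H(a,b)\,\Delta f_{ab}, \tag{4}$$
where $\Delta f_{ab}=f_{a+1,b+1}-f_{a+1,b}-f_{a,b+1}+f_{ab}$.

## VI. Main Analytical Results

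Suppose that the agents return to equilibrium after each swap. A swap then changes the risks of agents who took no part in it. Nevertheless, the process cannot cycle.

**Theorem 1.** Under Assumption 1, every sequence of profitable swaps is finite. In particular, $\mathcal G$ contains a stable graph.

We next describe the stable graphs. Say that types $(a,b)$ and $(a',b')$ *conflict* if
$$(X_{ab}-X_{a'b'})(X_{ba}-X_{b'a'})>0,$$
that is, if one type has the larger output at both ends.

**Theorem 2.** Let Assumption 1 hold.

(a) Suppose that $G$ is stable without payments, or that measures are ineffective and $G$ is stable. Then all but $C$ edges join equal degrees, and $|Z(G)-Z^+|\le C/n$.

(b) Suppose that measures are effective and $G$ is stable. Then all but $C$ agents have neighbors of a single degree. Of any two conflicting types, one occurs at most $C$ times.

(c) Any $G^+$ is stable without payments, and it is stable if measures are ineffective. Any $G^-$ is stable if measures are effective.

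To rank these graphs, we need bounds over all of $\mathcal G$. Put $\eta_0=t^2(1-t)^3/4$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $G\in\mathcal G$.

(a) If $\chi<1$, then $Z(G)\le Z^+$.

(b) If $\chi>1$, then $(1-\eta)^{t/(1+t)}Z^+\le Z(G)\le(1-\eta)^{-t/(1-t)}Z^-$.

(c) If $\chi>1$ and $\eta\le\eta_0$, then
$$Z(G)\le\sum_{a,b}\pi_{ab}X_{ab}\le Z^-. \tag{5}$$

The first inequality in (5) is an equality for every disjoint union of complete bipartite graphs. We can now state our main result.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $G$ be stable.

(a) If $\chi<1$, or if $\chi>1$ and $\eta\le1-1/\chi$, then
$$Z(G)\ge Z^0+c\operatorname{Var}_w(d)-C/n.$$

(b) If $\chi<1$, then
$$Z(G)\ge\max_{G'\in\mathcal G}Z(G')-C/n. \tag{6}$$

(c) Let $\chi>1$, and suppose that one of the following holds:

- (i) a graph $G^-$ exists, and $G$ minimizes the total cost $\sum_iV(\tau+s_i)$ among stable graphs;
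- (ii) any two degrees $a<a'$ that occur satisfy $a'/a>(d_{\max}/d_{\min})^{t}$.

Then $\max_{a,b}|\pi_{ab}-\pi^-_{ab}|\le C/n$ and $|Z(G)-Z^-|\le C/n$. If also $\eta\le\eta_0$, then (6) holds.

Condition (ii) holds whenever only the degrees $d_{\min}$ and $d_{\max}$ occur. For given degree bounds, it also holds whenever $\chi$ is close enough to 1.

### A. Case study – role of side payments

The table summarizes the stable outcomes under Assumptions 1 and 2, up to $O(1/n)$.

| | Without payments | With payments |
|---|---|---|
| $0<\chi<1$ | Assortative, largest ARE | Assortative, largest ARE |
| $1<\chi<2$ | Assortative, smallest ARE up to a factor $(1-\eta)^{-t/(1+t)}$ | Under (i) or (ii): disassortative, and largest ARE if $\eta\le\eta_0$ |

Agents at high risk are the best protected, so they are the cheapest hosts for infectious neighbors.

**Case 1: Ineffective measures.** The agents at high risk are also the most infectious. They end up hosting one another, and their attacks reinforce each other.

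**Case 2: Effective measures.** The most infectious agents are those at low risk, who invest little. Payments let them buy links to well-protected agents. Their risk then falls further, they invest still less, and their output grows.

The ARE counts attacks and is not a measure of welfare. Theorem 4(c) shows how sharply the two can disagree, since it is the cheapest stable graph that carries the most attacks.

Some bound on $\eta$ is necessary in Case 2. Take two degrees $a\ne b$ with $w_a=w_b=\frac12$, fix $\tau>0$ inside the power-law range, and let $\beta\to0$. Write $\phi(r)=rp^\star(r)$, with $\phi$ and its derivatives evaluated at $\tau$. Then
$$X_{ab}=\beta\phi+\beta^2a\phi\phi'+\beta^3\big(ab\,\phi\phi'^2+\tfrac12a^2\phi^2\phi''\big)+O(\beta^4).$$
The expansion of $Z^0$ is the same, with $a$, $ab$ and $a^2$ replaced by the mean, the squared mean and the second moment of $w$. Hence
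$$Z^--Z^0=-\tfrac14\beta^3\phi\phi'^2(a-b)^2+O(\beta^4).$$
So when direct attacks dominate, the stable graph $G^-$ is safer than the neutral benchmark.

## VII. Proofs of Main Results

### A. A proof of Theorem 1

Let $\sigma=\pm1$ be the sign of $\Gamma'$, and let $\Lambda$ be an antiderivative of $\psi$. Define
$$P(G)=\max_{x\in J^n}\ \sigma\Big(\sum_{\{i,j\}\in G}x_ix_j-\sum_i\Lambda(x_i)\Big).$$
The derivative of the objective in $x_i$ is $\sigma(s_i-\psi(x_i))$. It strictly decreases in $x_i$ and vanishes at $\Gamma(s_i)\in J$. Hence every maximizer solves (1), and the maximum is attained at the equilibrium.

Put $\Phi(s)=\max_{x\in J}\sigma(xs-\Lambda(x))$. Since $\Phi'=\sigma\Gamma$, the function $\Phi$ is strictly convex on $S$.

Let a profitable swap turn $G$ into $G'$. One of the pairs $\{i,k\}$ and $\{j,l\}$ has a positive joint gain, and by symmetry we may take it to be $\{i,k\}$. Lemma 2 gives $|s_i'-s_k'|>|s_i-s_k|$, while $s_i'+s_k'=s_i+s_k$.

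In the objective for $G'$, maximize over $x_i$ and $x_k$, keeping all other coordinates at the equilibrium of $G$. Agents $i$ and $k$ are adjacent in neither graph, and every changed edge meets one of them. Therefore
$$P(G')-P(G)\ge\Phi(s_i')+\Phi(s_k')-\Phi(s_i)-\Phi(s_k)>0.$$
Since $\mathcal G$ is finite, the sequence ends. ∎

### B. A proof of Theorem 2

Let $o_i=\max_{j\sim i}x_j-\min_{j\sim i}x_j$. We first show that $\sum_i o_i\le C$ in both (a) and (b).

In (a), give each edge the open interval between the outputs of its ends. Suppose that the intervals of two separated edges share a point $z$. Orient the edges so that $x_i<z<x_j$ and $x_l<z<x_k$. Then both $i$ and $l$ gain from the swap. If measures are ineffective, we also have $s_i<s_k$, so the swap is profitable by Lemma 2. Either hypothesis of (a) is contradicted.

An edge fails to be separated from at most $2d_{\max}^2$ edges, itself included. So each $z$ lies in at most that many intervals. Integrating over $z\in J$ gives
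$$\sum_{(i,j)}|x_i-x_j|\le C, \tag{7}$$
and hence $\sum_i o_i\le C$.

In (b), give each agent the open interval between the smallest and largest outputs of its neighbors. Suppose that agents $i,k$ at distance at least 4 have intervals sharing a point $z$, and label them so that $s_i\le s_k$. Choose $j\sim i$ and $l\sim k$ with $x_j>z>x_l$. These edges are separated, and Lemma 2 gives a profitable swap. Thus each $z$ lies in at most $C$ intervals, and integration gives $\sum_i o_i\le C$.

Now apply Lemma 1 to an edge $(i,j)$, with
$$U=\log(e_i/x_j),\qquad W=\log(e_j/x_i). \tag{8}$$
Since $|U|+|W|\le C(o_i+o_j)$, in both cases we obtain
$$\sum_{(i,j)}|x_i-X_{d_id_j}|\le C. \tag{9}$$

*Part (a).* By (7) and (9), $\sum_{(i,j)}|X_{d_id_j}-X_{d_jd_i}|\le C$. Because $\Gamma$ is injective, $X_{ab}\ne X_{ba}$ when $a\ne b$. So at most $C$ edges join different degrees, and (9) gives $|Z(G)-Z^+|\le C/n$.

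*Part (b).* Let $\delta$ be the smallest nonzero difference between values $X_{ab}$ with integer $a,b$. Call $(i,j)$ *good* if both $|x_i-X_{d_id_j}|$ and $|x_j-X_{d_jd_i}|$ are less than $\delta/2$. By (9), all but $C$ edges are good. Since $X_{ab}$ is injective in $b$, an agent whose edges are all good has neighbors of a single degree.

Suppose that two conflicting types each occur more than $C$ times, with $C$ large enough. Then there are separated good edges of these types, which we can label so that $x_i>x_k$ and $x_j>x_l$. Since $\Gamma$ is decreasing, $s_i<s_k$. Lemma 2 then contradicts stability.

*Part (c).* On $G^+$ we have $x_i=x_j$ and $x_k=x_l$. The inequalities $x_l<x_j$ and $x_i<x_k$ are then incompatible, so $G^+$ is stable without payments.

For the other two claims, we check that $d_k<d_i$ implies $x_l<x_j$. On $G^+$ with ineffective measures, this holds because $X_{dd}$ increases. On $G^-$ with effective measures, $d_k<d_i$ forces $d_l\ge d_j$, so $X_{d_ld_k}<X_{d_jd_i}$ by (3).

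Consequently, if $x_l>x_j$, then $d_k\ge d_i$ and
$$s_k-s_i=d_kx_l-d_ix_j\ge x_l-x_j.$$
Both $s_i'$ and $s_k'$ then lie in $[s_i,s_k]$, so the joint gain of $i$ and $k$ is not positive. The case $x_l<x_j$ is symmetric, and the case $x_l=x_j$ is trivial. Reversing both edges gives the same conclusion for $j$ and $l$. ∎

### C. A proof of Theorem 3

*Part (a).* Let $K(y)=\log\psi(\exp y)-y$. Here $\theta$ is nondecreasing with values in $(0,1)$, so $K'=1/\theta-1$ is positive and nonincreasing. Thus $h(x)=1/K'(\log x)$ is positive and nondecreasing.

Let $e\in J$ and $x=\Gamma(de)$. Then $K(\log x)-K(\log X_{dd})=\log(e/x)$. Concavity of $K$ and strict concavity of the logarithm give
$$x-X_{dd}\le x\log\frac{x}{X_{dd}}\le h(x)\,x\log\frac ex\le h(x)(e-x)-c(e-x)^2. \tag{10}$$
Averaging, and using (2) and the symmetry of the edges, we get
$$Z(G)-Z^+\le\mathbb E[h(x_i)(x_j-x_i)]=-\tfrac12\,\mathbb E\big[(h(x_i)-h(x_j))(x_i-x_j)\big]\le0.$$

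*Part (b).* Now $\Gamma(s)=\kappa(\tau+s)^{-t}$. Since $\tau+s_i\le s_i/(1-\eta)$,
$$x_ie_i^t\ge(1-\eta)^t\kappa d_i^{-t}\ge(1-\eta)^tX_{d_id_i}^{1+t}.$$
The AM–GM inequality gives $(x_i+te_i)/(1+t)\ge(1-\eta)^{t/(1+t)}X_{d_id_i}$. Averaging proves the lower bound.

For the upper bound, put $\alpha=t/(1-t^2)$ and $Y_{ab}=\kappa^{1/(1+t)}a^{-\alpha}b^{t\alpha}$. Then $Y_{ab}=\kappa(aY_{ba})^{-t}$ and $\Delta Y<0$. Let $\omega=-\log(1-\eta)$ and $\omega_i=\log(1+\tau/s_i)\in[0,\omega]$. With $U,W$ as in (8), we have $x_i=\kappa\big(d_ix_j\exp(U+\omega_i)\big)^{-t}$, and similarly for $x_j$. Solving as in Lemma 1,
$$\log(Y_{d_id_j}/x_i)=\alpha(U+\omega_i)-t\alpha(W+\omega_j). \tag{11}$$
Use $\exp z\ge1+z$, together with $U\ge1-x_j/e_i$ and $-W\ge1-e_j/x_i$. This gives
$$\exp(t\alpha\omega)\,Y_{d_id_j}\ge x_i+\frac{\alpha x_i}{e_i}(e_i-x_j)+t\alpha(x_i-e_j).$$
By (2) and (4), $Z(G)\le\exp(t\alpha\omega)\sum\pi^-_{ab}Y_{ab}$. On $K_{a,b}$ we have $U=W=0$, so (11) gives $Y_{ab}\le\exp(\alpha\omega)X_{ab}$. The bound follows because $(1+t)\alpha=t/(1-t)$.

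*Part (c), first inequality.* Write $T=-\theta$. With $r=\tau+\psi(\exp y)$, we have $T(y)=t(1-\tau/r)$ and $T'(y)=-\tau/r$. Hence
$$t(1-\eta)\le T\le t,\qquad |T'|\le\eta. \tag{12}$$
Put
$$A(u,v)=\frac{u}{1-uv},\qquad B(u,v)=\frac{uv}{1-uv}.$$
Fix an edge $(i,j)$, take $U,W$ from (8), and let $\ell=\max(|U|,|W|)$. Lemma 1 gives
$$\xi:=\log(X_{d_id_j}/x_i)=A(t_1,t_2)\,U-B(t_1,t_2)\,W,$$
where $t_1=T(y_1)$ and $t_2=T(y_2)$ at the two intermediate points of that lemma.

We replace these coefficients by ones that depend on a single agent:
$$A_i=A\big(T(\log x_i),T(\log e_i)\big),\qquad B_j=B\big(T(\log e_j),T(\log x_j)\big).$$
We have $|\xi|\le t\ell/(1-t)$, and the same holds for the reversed edge. So $y_1$ is within $\ell/(1-t)$ of both $\log x_i$ and $\log e_j$. Likewise, $y_2$ is within that distance of both $\log x_j$ and $\log e_i$. By (12), each argument of $A$ and $B$ changes by at most $\eta\min(1,\ell)/(1-t)$.

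On $[0,t]^2$, the gradients of $A$ and $B$ have $1$-norms at most $(1+t^2)/(1-t^2)^2$ and $2t/(1-t^2)^2$. These bounds sum to $(1-t)^{-2}$. Since $\eta\le\eta_0$, it follows that
$$\xi\ge A_iU-B_jW-\tfrac14t^2\min(\ell,\ell^2). \tag{13}$$

Let $g(z)=\exp z-1-z$. Then $g(z)\ge\frac13\min(|z|,z^2)$, by Taylor's formula for $|z|\le1$ and by convexity beyond. Moreover,
$$U=1-\frac{x_j}{e_i}+g(-U),\qquad -W=1-\frac{e_j}{x_i}+g(W).$$
Since $\eta_0\le1/64$, both $A_i$ and $B_j$ are at least $t^2(1-\eta)^2\ge\frac34t^2$. Hence $A_ig(-U)+B_jg(W)$ is at least the error term in (13). We conclude that
$$X_{d_id_j}-x_i\ge x_i\xi\ge\frac{A_ix_i}{e_i}(e_i-x_j)+B_j(x_i-e_j).$$
By (2), the right-hand side has mean zero. This proves the first inequality in (5).

The second inequality follows from (4) and the next lemma. ∎

**Lemma 3.** Let Assumptions 1 and 2 hold with $\chi>1$. Then $\Delta(X_{ab}/a)<0$. If $\eta\le\eta_0$, then also $\Delta X_{ab}<0$.

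*Proof:* By the implicit function theorem, $X_{ab}$ is smooth in $u=\log a$ and $v=\log b$. Let $t_1=T(\log X_{ab})=t(1-\eta_1)$, where $0\le\eta_1\le\eta$, and let $t_2=T(\log X_{ba})$. Evaluate $A$ and $B$ at $(t_1,t_2)$. By (3),
$$\partial_u\log X_{ab}=-A,\qquad \partial_v\log X_{ab}=B,\qquad \partial_v\log X_{ba}<0.$$
Thus $\partial_vt_1=-\eta_1B$ and $\partial_vt_2\ge0$, which gives $\partial_vA\ge-\eta_1B/(1-t_1t_2)^2$. For $m\in\{0,1\}$,
$$-\partial_u\partial_v\frac{X_{ab}}{a^m}=\frac{X_{ab}}{a^m}\big(B(m+A)+\partial_vA\big)\ge\frac{X_{ab}B}{a^m}\Big(m+A-\frac{\eta_1}{(1-t_1t_2)^2}\Big).$$
For $m=1$, the last bracket is positive because $1+A>1/(1-t_1t_2)$ and $\eta_1\le1-t_1t_2$. For $m=0$ and $\eta\le\eta_0$, it is positive because $t_1(1-t_1t_2)\ge\frac34t(1-t^2)>\eta_0$. Integration over a rectangle completes the proof. ∎

### D. A proof of Theorem 4

*Part (a), $\chi<1$.* Apply (10) with $e=Z^0$ and $x=z_d:=\Gamma(dZ^0)$. The $z_d$ have mean $Z^0$ under $w$, so
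$$Z^0-Z^+\le-\operatorname{Cov}_w\big(h(z_d),z_d\big)-c\operatorname{Var}_w(z_d)\le-c\operatorname{Var}_w(d).$$
The last step uses the monotonicity of $h$ and $|z_d-z_{d'}|\ge c|d-d'|$. Theorem 2(a) completes this case.

*Part (a), $\chi>1$.* Draw $(a,b)$ from $\pi$, and put $X=X_{ab}$ and $X'=X_{ba}$. These variables have the same law. By (9), their mean $\bar Z$ is within $C/n$ of $Z(G)$.

Let $s=aX'=\psi(X)$, and consider $N(v)=\Gamma(s/v)$ for $v$ between $1$ and $X'/\bar Z$. With $u=s/v\in S$,
$$N'(v)=\frac{\kappa t}{s}\,u^2(\tau+u)^{-1-t}.$$
The derivative of this expression in $u$ is positive and bounded away from zero, because $t<1$. Hence $N''\le-c$, and
$$\Gamma(a\bar Z)\le X+\mu(X)\Big(\frac{X'}{\bar Z}-1\Big)-c(X'-\bar Z)^2, \tag{14}$$
where $\mu(X)=N'(1)=\kappa ts(\tau+s)^{-1-t}$.

The hypothesis $\eta\le1-1/\chi$ says that $\tau\le ts$ on $S$. So $\mu$ is nonincreasing in $s$, and therefore nondecreasing in $X$. We have
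$$\operatorname{Cov}(\mu(X),X')=\tfrac12\sum\pi_{ab}\pi_{a'b'}\big(\mu(X_{ab})-\mu(X_{a'b'})\big)(X_{ba}-X_{b'a'}).$$
Only conflicting types contribute positive terms. By Theorem 2(b), the covariance is at most $C/n$.

Let $F(z)=z-\sum_dw_d\Gamma(dz)$. Averaging (14) gives $F(\bar Z)\ge c\operatorname{Var}(X')-C/n$. Since $F(Z^0)=0$ and $1\le F'\le C$,
$$\bar Z-Z^0\ge c\operatorname{Var}(X')-C/n.$$
Finally, $a=\psi(X)/X'$ is a Lipschitz function of $(X,X')$, so $\operatorname{Var}_w(d)\le C\operatorname{Var}(X')$.

*Part (b).* Combine Theorems 2(a) and 3(a).

*Part (c).* It suffices to show that $H(a,b)\le C/n$ for all $a,b$. Second differences then give $|\pi_{ab}-\pi^-_{ab}|\le C/n$, and (9) gives $|Z(G)-Z^-|\le C/n$. When $\eta\le\eta_0$, Theorem 3(c) then yields (6).

Assume (i). Integrating $V'=L\nu r^{-1-t}$ gives $V(\tau+s_i)=V_0-Lx_i/(\beta t)$ for a constant $V_0$. The total cost is therefore
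$$nV_0-\frac{LM}{\beta t}\,\mathbb E[x_i/d_i].$$
By Theorem 2(c), $G^-$ is stable, so it costs at least as much as $G$. Together with (9), this gives
$$\sum_{a,b}(\pi_{ab}-\pi^-_{ab})\frac{X_{ab}}a\ge-\frac Cn.$$
By (4) and Lemma 3, the left-hand side is at most $-c\sum H(a,b)$. Since $H\ge0$, we get $H\le C/n$.

Assume (ii). If $a<a'$ and $b<b'$ are degrees that occur, then (3) gives $X_{ab}>X_{a'b'}$ and $X_{ba}>X_{b'a'}$. So every occurring type in one of the two quadrants defining $H$ conflicts with every occurring type in the other. By Theorem 2(b), one of the quadrants has mass at most $C/n$. ∎

## VIII. Numerical Results

We use examples that can be evaluated by hand. Let $\tau=0$, $\beta=1$, $d_{\min}=27$ and $d_{\max}=216$.

- For ineffective measures, take $p(I)=1/(1+I)$ on $[0,10^3]$ and $L=1$. Then $\chi=\frac12$, $J=[27,216]$ and $X_{ab}=a^{2/3}b^{1/3}$.
- For effective measures, take $p(I)=(1-I)^3$ on $[0,1]$ and $L=\frac13$. Then $\chi=\frac32$, $J=[\frac1{12},\frac23]$ and $X_{ab}=a^{-2/3}b^{1/3}$.

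### A. Effects of side payments

With $w_{27}=w_{216}=\frac12$, the benchmarks are as follows. Bold entries give the ARE of every stable graph, up to $O(1/n)$.

| | $Z^+$ | $Z^0$ | $Z^-$ |
|---|---|---|---|
| $\chi=1/2$ | **121.5** | 98.9 | 81 |
| $\chi=3/2$ | 0.250 | 0.257 | **0.375** |

In the second row, allowing payments raises the number of attacks by 50 percent, from the minimum over all graphs to the maximum.

### B. Multiple stable graphs

Let $\chi=\frac32$, and take disjoint copies of $K_{27,27}$ and $K_{64,216}$ with $w_{27}=w_{64}=w_{216}=\frac13$. Agents of degrees $64$, $27$ and $216$ receive $\frac{64}9$, $9$ and $81$ attacks. Their neighbors have outputs $\frac19$, $\frac13$ and $\frac38$, respectively.

Both lists are increasing, and each gap in the first exceeds the corresponding gap in the second. By Lemma 2, the graph is stable. Its ARE is $59/216\approx0.273$, which lies strictly between $Z^0\approx0.255$ and $Z^-=1/3$. Thus Theorem 4(c) fails without a condition such as (i) or (ii).

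## IX. Conclusion

We let the agents of an IDS game choose their degree correlations. In the power-law model with side payments, they select the least secure graph when measures are ineffective. They do so again, with the opposite correlations, when measures are effective, the share of direct attacks is small, and one of the conditions of Theorem 4(c) holds.

We have not optimized the threshold $\eta_0$. We also leave open the case $\chi\ge2$, the convergence of swaps without payments under effective measures, and the behavior of agents who foresee how a swap changes the equilibrium.
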